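# Distributed Differentially Private Counting via Small Moduli and XOR Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear-transformation model (LTM) of Burkhardt, Keller, Orlandi and Schwiegelshohn, servers apply a public linear map to secret-shared client messages. We ask over which ring this map has to be linear, and how long the shares must be, to count $n$ private bits as accurately as a trusted curator.

A plain secure sum needs $\Theta(\log n)$ bits per client. We show that with a general public matrix, the optimal average length is $\log_2(\varepsilon^{-1}\ln n)\pm O(1)$ bits. A constant number of bits below this threshold, the error is nearly that of the local model.

In characteristic two, a plain sum needs $\Omega(n)$ bits per client. With a general matrix the optimum is $\Theta(\log n)$, and it is attained by a platform that only XORs pairs of bits. So the matrix saves one exponential, and characteristic two costs one. The lower bounds hold for arbitrary randomizers and analyzers, even when no client is corrupt.

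## 1 Introduction

Counting is the most basic task in differential privacy (DP) [DMNS06]. Each of $n$ clients holds a bit, and an analyst wants the sum. A trusted curator can release it with error $O(1/\varepsilon)$. In the local model, where nobody is trusted, the error is $\Omega(\sqrt n)$ [CSS12].

Burkhardt et al. [BKOS24] ask how little a trusted platform must be able to compute to close this gap. They propose a platform that applies one public linear map to the clients' randomized messages. Servers can evaluate such a map on additive secret shares without talking to each other.

Their analysis is over the reals, while their implementation computes modulo $2^{64}$. The choice of ring matters, because a share of a one-bit value is as long as a ring element. Two observations suggest that the ring must be large. A sum modulo $q$ takes only $q$ values, so constant error seems to require $q=\Omega(n)$. Moreover, the cheapest sharing, by XOR, computes only parities, which seem useless for counting. Both observations concern plain sums, however, and the LTM allows any matrix.

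**Question 1.1.** *How short can the shares in the LTM be if the error is to match the central model? Does the answer depend on the characteristic of the ring?*

### 1.1 Our Contribution

Table 1 answers both parts.

| | Plain sum | General public matrix (**this work**) |
|---|---|---|
| Any modulus | $\Theta(\log n)$ | $\Theta(\log\log n)$ |
| Characteristic two | $\tilde\Theta(n)$ | $\Theta(\log n)$ |

*Table 1: Bits per client for counting with error $O(1)$, for constant $\varepsilon$, $\delta=1/n$ and up to $n^{0.99}$ corrupt clients. The lower bounds hold already for mean squared error $n^{0.9}$ and no corruptions.*

**Small moduli.** We obtain mean squared error $O(1/\varepsilon^2)$ with $\log_2(\varepsilon^{-1}\ln n)+O(1)$ bits per client on average (Theorem 4.2). No client sends more than a constant times this amount. If up to $n/2$ clients are corrupt, the average grows by only $O(\log\log\log n)$. If $O(1)$ clients are corrupt, the protocol can be made purely differentially private at the same cost.

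**XOR gates.** We obtain the same error over $\mathbb F_2$ with $O(\log n+\log^2(1/\varepsilon))$ bits per client (Theorem 4.3). Every output bit of the platform is the XOR of two input bits. The fan-in cannot be lowered, since fan-in one gives the local model.

**Lower bounds.** Every protocol with mean squared error at most $n^{0.9}$ needs $\log_2(\varepsilon^{-1}\ln n)-8$ bits on average. In characteristic two it needs $\Omega(\log n)$ bits (Theorem 5.2).

The proof shows that an accurate analyzer orders the outputs that a single client can reach, and that changing the client's input from 0 to 1 almost always moves the output upwards. Privacy forces this order to be long. In characteristic two every move is its own inverse, which forces it to be exponentially longer.

**What remains open.** With $n/2$ corruptions, our XOR protocol uses $O(\log^2 n)$ bits against a lower bound of $\Omega(\log n)$. We do not determine the optimum over a fixed field of odd characteristic. If $t$ corrupt clients are chosen after the matrix is published, our small-modulus protocol uses $O(\log t)$ more bits, and we do not know whether this is necessary. The results are asymptotic, and the constants in the XOR protocol are large.

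## 2 Related Work

**Secure aggregation.** The standard route to central accuracy adds infinitely divisible noise inside one modular sum [GX17, BBGN20], at a cost of $\Theta(\log n)$ bits per client. The frequency-moment protocol of [BKOS24] is also a single sum. Chen et al. [CÖCB23] prove communication lower bounds for protocols that reveal nothing beyond the sum. We avoid their bounds by revealing more than the sum, in a differentially private way. In the shuffle model, $O(1)$ expected bits per client suffice for counting [GKMP20], so Theorem 5.2 separates the two models.

**Small masks.** The idea of replacing uniform masks by noise of moderate size is not ours. Sabater, Bellet and Ramon [SBR22] put cancelling Gaussian noise on the edges of a graph, and prove privacy by routing a change of input through the graph. Lemma 4.1 is a discrete, pure-DP form of their argument. Talwar [Tal22] shortens shares by making the sharing itself only differentially private, with servers that add over the reals or integers. That protocol lies outside our setting, in which shares are perfectly hiding and the servers compute in the small ring.

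**Boolean shares and additive encodings.** Prio+ [AGJOP22] accepts XOR shares, but its servers interact to convert them into arithmetic shares. Halevi et al. [HIKR23] introduced additive randomized encodings, including the encoding of AND used below. Bitansky et al. [BEGI25] showed that every function has a statistically secure encoding of this kind. Lemma 4.4 is essentially a special case of their theorem, and we include a proof for completeness. We reduce its error at constant overhead using the algebraic-geometric secret sharing of Chen and Cramer [CC06], in the spirit of [IPS08].

**Lower bound techniques.** The bound for plain XOR sums is the standard Fourier argument for $\mathbb F_2$-sketches [KMSY18]. Our reduction to one client adapts the technique of conditioning on a few random coordinates [Mon08, RT12].

## 3 Preliminaries

Throughout, $n\ge3$, $0<\varepsilon\le1$, and at most $t\le n/2$ clients are corrupt.

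**Definition 3.1 (LTM over finite groups).** Public coins $\omega$ determine finite abelian groups $G_1,\dots,G_n,H$ and homomorphisms $T_i:G_i\to H$. Client $i$ uses private coins to compute a message $Y_i=R_i(x_i)\in G_i$. The platform publishes
$$Z=\sum_i T_iY_i,$$
and the analyst outputs $A(Z)$. The maps $R_i$ and $A$ may depend on $\omega$.

The *average length* is $\frac1n\sum_i\log_2|G_i|$ and the *maximum length* is $\max_i\log_2|G_i|$, both maximized over $\omega$. The protocol has *characteristic two* if $y+y=0$ for all $y\in G_i$ and all $i$. It is a *plain sum* if every $T_i$ is the identity on $H$.

This covers linear maps over every finite ring. Characteristic two covers all fields $\mathbb F_{2^k}$, but not the rings $\mathbb Z_{2^k}$ with $k\ge2$. Under additive secret sharing, client $i$ sends one element of $G_i$ to each server.

**Privacy and error.** The view of a coalition consists of $\omega$, $Z$, and the inputs and coins of its members. A protocol is $(\varepsilon,\delta)$-DP with $t$ corruptions if
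$$\Pr_x[\text{view}\in E]\le e^\varepsilon\Pr_{x'}[\text{view}\in E]+\delta$$
for every fixed coalition of at most $t$ clients, every event $E$, and all inputs $x,x'$ that differ at one honest client. Privacy against all but one of the servers then follows as in [BKOS24, Section 4]. For counting, the mean squared error (MSE) is $\max_{x\in\{0,1\}^n}\mathbb E(A(Z)-\sum_ix_i)^2$.

**Noise.** The negative binomial law $\mathrm{NB}(s,p)$ gives each integer $j\ge0$ probability $\frac{\Gamma(j+s)}{\Gamma(s)j!}p^j(1-p)^s$. The parameters $s$ add under independent sums.

The discrete Laplace law $\mathrm{DLap}(\alpha)$ gives $j\in\mathbb Z$ probability proportional to $e^{-\alpha|j|}$. It is the law of the difference of two independent $\mathrm{NB}(1,e^{-\alpha})$ variables. Its variance is at most $2/\alpha^2$, and its moment generating function is at most 2 on $[-\alpha/2,\alpha/2]$.

**Committees.** Set
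$$r=\min\left\{t+1,\ \left\lceil\frac{\ln(2n/\delta)}{\ln(n/t)}\right\rceil\right\},$$
with $r=t+1$ if $t=0$ or $\delta=0$. The public coins will choose at most $n$ uniformly random committees, each of at least $r$ clients. Every committee contains an honest client, except with probability $\delta/2$. This is certain if $r=t+1$, and otherwise follows from $n(t/n)^r\le\delta/2$.

For $\delta=1/\mathrm{poly}(n)$, we have $r=O(1)$ when $t\le n^{0.99}$, and $r=O(\log n)$ always.

**Curves.** We use the following facts [GS95, Sti09]. For every $M\ge1$ there is a curve over $\mathbb F_{256}$ of genus $g$, with $M\le g=O(M)$, that has at least $13g$ rational points. Fix one of them, $P_\infty$. Let $\mathcal L(a)$ be the space of functions whose only pole is at $P_\infty$ and has order at most $a$. Then:

- $\mathcal L(a)\cdot\mathcal L(a)\subseteq\mathcal L(2a)$;
- a nonzero element of $\mathcal L(a)$ has at most $a$ zeros;
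- evaluating $\mathcal L(a)$ at any $j\le a-2g+1$ other rational points is a surjection onto $\mathbb F_{256}^j$.

## 4 Private Counting in the LTM

Both protocols implement the same mechanism over the integers. It writes the noisy count as a sum of many small numbers that can all be published.

### 4.1 Masked Buckets

A *network* consists of a set of buckets, a *home* bucket for each client, and a set of *masks*. Each mask $e$ has an owning client, two distinct buckets $e^+$ and $e^-$, and a cost $\alpha_e\in(0,\varepsilon/2]$.

The owner of $e$ samples $N_e\sim\mathrm{DLap}(\alpha_e)$. Each client samples $h_i^+,h_i^-\sim\mathrm{NB}(2/n,e^{-\varepsilon/2})$. All samples are independent. For integer inputs $x_i$, the value of bucket $v$ is
$$S_v=\sum_{i:\,\mathrm{home}(i)=v}(x_i+h_i^+-h_i^-)+\sum_{e:\,e^+=v}N_e-\sum_{e:\,e^-=v}N_e .$$

**Lemma 4.1.**

1. Suppose that the homes of any two honest clients are joined by a path of honestly owned masks of total cost at most $\varepsilon/2$. Fix the coins of the corrupt clients. Then changing an honest input by 1 changes the probability of any event about $S=(S_v)_v$ by a factor of at most $e^\varepsilon$.
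2. The difference $\sum_vS_v-\sum_ix_i$ is distributed as the sum of two independent $\mathrm{DLap}(\varepsilon/2)$ variables. Its second moment is at most $16/\varepsilon^2$.
3. Suppose that at most $s$ masks touch $v$, each of cost at least $\alpha$, where $\alpha\le\varepsilon/2$. Then $S_v$ is within $2(s+\lambda+3)/\alpha$ of the sum of the inputs with home $v$, except with probability $e^{-\lambda}$.

*Proof.* Part 2 holds because the masks cancel.

For part 3, each $h_i^+-h_i^-$ is symmetric, so its moment generating function is at least 1. Any partial sum of these variables therefore has moment generating function at most that of the full sum, which is at most 4 at $\pm\alpha/2$. So the noise in $v$ exceeds $u$ in absolute value with probability at most $2\cdot2^{s+2}e^{-\alpha u/2}$.

For part 1, let $x_i=x_i'+1$. The opposite sign is treated in the same way, using $h^-$. Let $h$ be the vector of the honest clients' values $h_j^+$, with law $P$ and coordinate sum $|h|$. Put $p=e^{-\varepsilon/2}$ and $\sigma=2/n$. Let $a\ge1$ be $\sigma$ times the number of honest clients.

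Choose an honest client $J$ with probability $(h_J+\sigma)/(|h|+a)$, and set $h'=h+\mathbf e_J$. For every $w\ne0$,
$$\Pr[h'=w]=\sum_{j:\,w_j>0}P(w-\mathbf e_j)\frac{w_j-1+\sigma}{|w|-1+a}=\frac{P(w)}p\cdot\frac{|w|}{|w|-1+a}\le e^{\varepsilon/2}P(w).$$

Replacing $(x,h)$ by $(x',h')$ moves one unit from the home of $i$ to the home of $J$. We move it back by changing each mask on a simple path between these homes by $\pm1$. Call the new mask vector $N'$. Given $h$ and $J$, the law of $N'$ is pointwise at most $e^{\varepsilon/2}$ times the law of $N$.

Hence the law of $(h',N')$ is pointwise at most $e^\varepsilon$ times the law of $(h,N)$. Since $S(x,h,N)=S(x',h',N')$, the claim follows. ∎

### 4.2 A Mechanism for Small Moduli

**Theorem 4.2.** Let $\delta\ge0$ and $\kappa=\lceil\log_2(2r\ln n/\varepsilon)\rceil$. There is a counting protocol that is $(\varepsilon,\delta)$-DP with $t$ corruptions and has MSE at most $16/\varepsilon^2+1$. Its maximum length is $O(\kappa)$, and its average length is at most
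$$\log_2\left(r\kappa+\frac{r+\ln n}{\varepsilon}\right)+O(1).$$

For $r=O(1)$ this is $\log_2(\varepsilon^{-1}\ln n)+O(1)$. For $r=O(\log n)$ it is larger by $O(\log\log\log n)$.

*Proof.* Let $K=4r\kappa$, and let $m\ge1$ be the least power of two with $m\ge n/K$. The buckets are the nodes of a complete binary tree with $m$ leaves. Each leaf is the home of at most $K$ clients. The tree has at most $n$ nodes and fewer than $4n/K$ edges.

Assign disjoint random committees of size $r$ to the tree edges. This involves at most $n/\kappa$ clients. Every member of a committee owns one mask between the endpoints of its edge. If the upper endpoint has height $\ell\ge1$, the mask has cost $\varepsilon/(8\ell^2)$.

A path between two leaves costs at most $2\sum_\ell\varepsilon/(8\ell^2)<\varepsilon/2$. So Lemma 4.1(1) applies whenever every committee has an honest member, and publishing $S$ is $(\varepsilon,\delta)$-DP.

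Put $\lambda=3\ln n$ and
$$u_0=\frac{16(r+\lambda+3)}\varepsilon,\qquad u_1=\frac{16(3r+\lambda+3)\log_2^2n}\varepsilon .$$
For $j\in\{0,1\}$, let $q_j$ be the least power of two exceeding $2(K+u_j)$.

Client $i$ sends $x_i+h_i^+-h_i^-\bmod q_0$. If it owns a mask $e$, it also sends $N_e\bmod q_1$. The platform outputs $S_v\bmod q_0$ for each leaf and $S_v\bmod q_1$ for each inner node. This map is a homomorphism because $q_0$ divides $q_1$. Its output is a function of $S$, so the protocol is private.

The analyst lifts each residue to the representative nearest zero, adds the results, and clips the sum to $[0,n]$. By Lemma 4.1(3), all lifts are correct except with probability $ne^{-\lambda}=n^{-2}$. Together with Lemma 4.1(2), this gives the error bound.

Finally, $\log_2q_1=O(\kappa)$ and at most $n/\kappa$ clients own a mask. So the average length is $\log_2q_0+O(1)$. ∎

If we take $r=t+1$, no public randomness is needed. The protocol is then $\varepsilon$-DP even against a coalition chosen after the matrix is known.

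### 4.3 A Mechanism for XOR Gates

**Theorem 4.3.** Let $0<\delta<1$. There is a counting protocol over $\mathbb F_2$ that is $(\varepsilon,\delta)$-DP with $t$ corruptions and has MSE at most $16/\varepsilon^2+1$. Its maximum length is
$$O\big(r\,(\log(n/\delta)+\log^2(r/\varepsilon))\big).$$
Every output bit of the platform is the XOR of two message bits.

*Proof.* We first show how two clients can reveal one function value through an XOR. An *XOR encoding* of $f(a,b)$ consists of two independently randomized bit strings of equal length. Alice computes one from $a$, and Bob computes the other from $b$. Let $P_{a,b}$ be the law of their XOR.

**Lemma 4.4.** Let $f$ have a fixed finite domain, and fix $\gamma>0$. Then $f$ has an XOR encoding of constant length from which $f(a,b)$ can be decoded with error probability at most $\gamma$. Moreover, there are probability laws $Q_o$ such that $P_{a,b}\ge(1-\gamma)Q_{f(a,b)}$ pointwise.

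*Proof of Lemma 4.4.* Let $s$ be a large constant. To encode the AND of two bits, a party holding 1 sends $0^s$, and a party holding 0 sends $s$ uniform bits. The law of the XOR depends only on the AND, which is decoded with error probability at most $2^{-s}$.

Each output bit of $f$ is an inner product $\langle u,v\rangle$ over $\mathbb F_2$ of constant length $k$. Here $u$ lists the values of that bit on $(a,b')$ for all $b'$, and $v$ is the indicator vector of $b$.

Bob splits each $v_l$ into $s$ uniform XOR shares $v_{l,j}$. Alice picks bits $\rho_{l,j}$ uniformly, subject to their total XOR being zero. For each $(l,j)$, the parties encode the two ANDs
$$\rho_{l,j}\wedge\neg v_{l,j}\qquad\text{and}\qquad(\rho_{l,j}\oplus u_l)\wedge v_{l,j}.$$
Let $o_{l,j}=\rho_{l,j}\oplus u_lv_{l,j}$. The two ANDs equal $(0,0)$ if $o_{l,j}=0$, and $(\neg v_{l,j},v_{l,j})$ otherwise.

The array $o$ is uniform subject to having total XOR $\langle u,v\rangle$, and it is independent of Bob's shares. Except with probability $k2^{1-s}$, every $l$ has some $o_{l,j}=0$. In that case the visible shares are independent uniform bits.

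Repeat this for each output bit. As $s$ grows, the decoding error tends to zero. So does the total variation distance between any two laws $P_{a,b}$ with the same value of $f$. There are only constantly many inputs, so for large $s$ the pointwise minimum of these laws has mass at least $1-\gamma$. Normalizing it gives $Q_o$. ∎

**Lemma 4.5.** For integers $R\ge2$ and $\lambda\ge1$, there is a modulus $q>2R$ for which $a+b\bmod q$ has an XOR encoding of length $O(\log^2R+\lambda)$ with the following properties. Its decoding error is at most $2^{-\lambda}$, and $P_{a,b}$ is within total variation $2^{-\lambda}$ of a law that depends only on $a+b\bmod q$.

*Proof of Lemma 4.5.* Let $q$ be the smallest product of initial primes that exceeds $2R$. These primes have size $O(\log R)$. Each bit of $a+b\bmod p$ is an inner product of length $p$, as above. The total length of all these inner products is $k=O(\log^2R)$.

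Alice picks bits $\rho_1,\dots,\rho_k$ uniformly, subject to their XOR being zero within each inner product. The values $o_l=u_lv_l+\rho_l$ determine $a+b\bmod q$, and their joint law depends on nothing else. It therefore suffices to encode $(o_1,\dots,o_k)$.

Take a curve from Section 3 with $k+\lambda\le g=O(k+\lambda)$. Choose distinct rational points $B_1,\dots,B_k,C_1,\dots,C_{11g}$ other than $P_\infty$. Alice samples $\varphi\in\mathcal L(4g)$ and $\chi\in\mathcal L(8g)$, and Bob samples $\psi\in\mathcal L(4g)$. Each is uniform subject to
$$\varphi(B_l)=u_l,\qquad\chi(B_l)=\rho_l,\qquad\psi(B_l)=v_l\qquad(l\le k).$$
Then $\xi=\varphi\psi+\chi$ is uniform in $\mathcal L(8g)$ subject to $\xi(B_l)=o_l$, and it is independent of $(\varphi,\psi)$.

For each $j$, the parties encode $\xi(C_j)=\varphi(C_j)\psi(C_j)+\chi(C_j)$ by Lemma 4.4 with $\gamma=2^{-12}$. The total length is $O(g)$. Among $11g$ independent events of probability at most $\gamma$, more than $g$ occur with probability at most $2^{11g}\gamma^g\le2^{-\lambda}$.

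*Correctness.* Distinct elements of $\mathcal L(8g)$ differ at $3g$ or more of the points $C_j$. So $\xi$ is recovered whenever at most $g$ symbols are decoded wrongly.

*Privacy.* By Lemma 4.4, we may regard each symbol as *leaking* with probability $\gamma$, independently of the other symbols and of $(\varphi,\chi,\psi)$. A symbol that does not leak is a sample from $Q_{\xi(C_j)}$. A leaking symbol is a randomized function of $\varphi(C_j)$, $\psi(C_j)$ and $\xi(C_j)$.

Suppose that at most $g$ symbols leak. Since $k+g\le2g$, the values of $\varphi$ and $\psi$ at the leaking points are uniform and independent of $\xi$. The law of the whole encoding then depends only on $(o_l)$. ∎

We return to the theorem. Partition the clients at random into $\lfloor n/r\rfloor$ committees with sizes in $[r,2r)$. Place the committees on the nodes of a binary tree of depth at most $\log_2n$. Create one bucket for every pair of clients in the same committee or in adjacent committees. Each client belongs to fewer than $8r$ buckets, so there are at most $4rn$ buckets.

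Each client takes one of its buckets as its home. It owns a mask of cost $\varepsilon/(8\log_2n)$ from its home to each of its other buckets. Thus only two clients contribute to any bucket.

Suppose that every committee has an honest member. Any two honest clients are then joined by a chain of honest clients with at most $2\log_2n$ steps, in which consecutive clients share a bucket. Each step uses at most two masks, so Lemma 4.1(1) applies.

Put $\lambda=\lceil\log_2(64rn^3/\delta)\rceil$. By Lemma 4.1(3), there is $R=O((r+\lambda)\log n/\varepsilon)$ such that each $S_v$ lies in $[-R,R]$ except with probability $2^{-\lambda}$. For each bucket, its two clients encode the sum of their contributions by Lemma 4.5. This gives the stated length.

The analyst decodes, lifts, adds and clips as before. Some value is wrong with probability at most $8rn2^{-\lambda}\le n^{-2}$, which gives the error bound.

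It remains to simulate the coalition's view from $\omega$, $S$, and the coalition's inputs and coins. If a bucket has a corrupt member, then $S_v$ determines the other member's contribution, and the encoding can be sampled exactly. If both members are honest, Lemma 4.5 simulates the encoding up to distance $2^{-\lambda}$.

The total simulation error is $\zeta\le4rn2^{-\lambda}\le\delta/16$. Hence the protocol is $(\varepsilon,\ \delta/2+(1+e^\varepsilon)\zeta)$-DP, and therefore $(\varepsilon,\delta)$-DP. ∎

## 5 Lower Bounds in the LTM

### 5.1 Plain Sums

As a warm-up, we verify the first column of Table 1. These lower bounds do not use privacy.

**Proposition 5.1.** A plain sum with MSE at most $n^{0.9}$ has length $\Omega(\log n)$. In characteristic two, it has length at least $n-4n^{0.9}$.

*Proof.* Let $b$ be the length. We choose the input at random and fix all coins, so the analyst has at most $2^b$ possible outputs. If the count is uniform on $\{0,\dots,n\}$ and $2^b\le n/8$, the MSE is $\Omega(n^24^{-b})$. This proves the first claim.

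In characteristic two, fixing the coins gives $Z=Mx+z_0$ for a matrix $M$ over $\mathbb F_2$ of rank at most $b$. Let $x$ be uniform. Every function of $Z$ has its Fourier support in the row space of $M$, which contains at most $b$ standard basis vectors. The count has a Fourier coefficient of magnitude $1/2$ at each of the $n$ standard basis vectors. By Parseval's identity, the MSE is at least $(n-b)/4$. ∎

For the upper bounds, a single bucket gives length $O(\log n)$. In characteristic two, each client can apply its own map $T_i$ from Theorem 4.3, which gives a plain sum of length $O(n\log n)$.

### 5.2 General Matrices

**Theorem 5.2.** Let $n$ exceed an absolute constant, and let $n^{-0.01}\le\varepsilon\le1$ and $\delta\le1/n$. Consider a counting protocol that is $(\varepsilon,\delta)$-DP with no corruptions and has MSE at most $n^{0.9}$. Its average length $b$ satisfies
$$b\ge\log_2(\varepsilon^{-1}\ln n)-8 .$$
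If the protocol has characteristic two, then $b\ge\frac1{200}\log_2n$.

*Proof.* We begin with a lemma about a single client.

**Lemma 5.3.** Let $G$ be a subgroup of a finite abelian group $H$, and let $F:H\to\mathbb R$. Let $z\in H$ and $y_0,y_1\in G$ be independent random elements, and let $P_x$ be the law of $z+y_x$. Put
$$\beta=\Pr[F(z+y_1)\le F(z+y_0)],\qquad\Delta=\max_E\big(P_0(E)-e^\varepsilon P_1(E)\big),$$
and suppose that $\beta+\Delta\le\eta$ with $0<\eta\le1/4$. Then:

1. $|G|\ge\varepsilon^{-1}\ln(\varepsilon/(3\eta))$.
2. If $G$ has characteristic two, then $|G|^2\ge1/(6000\eta)$.

*Proof of Lemma 5.3.* For part 1, define the rank of $u\in H$ as the number of $u'\in u+G$ with $F(u')<F(u)$. Ranks lie in $\{0,\dots,|G|-1\}$. The points $z+y_0$ and $z+y_1$ lie in the same coset, and the second has strictly larger rank except with probability $\beta$.

Let $a_k$ be the probability that $z+y_0$ has rank at most $k$. Then $a_{-1}=0$, and
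$$a_k\le e^\varepsilon\Pr[\mathrm{rank}(z+y_1)\le k]+\Delta\le e^\varepsilon(a_{k-1}+\beta)+\Delta\le e^\varepsilon a_{k-1}+3\eta .$$
Summing the geometric series gives $1=a_{|G|-1}\le3\eta e^{\varepsilon|G|}/\varepsilon$, as required.

For part 2, let $\pi,\mu_0,\mu_1$ be the laws of $z,y_0,y_1$. Fix $y_0$ and $y_1$. In characteristic two, the involution $z\mapsto z+y_0+y_1$ exchanges the points $z+y_0$ and $z+y_1$. So the event defining $\beta$ holds for at least one of $z$ and its image. Writing $u=z+y_0$, we get
$$\beta\ge\frac12\sum_{u\in H}\ \sum_{y_0,y_1}\mu_0(y_0)\mu_1(y_1)\min\{\pi(u+y_0),\pi(u+y_1)\}.\tag{1}$$

Call $y$ *heavy* for $x$ if $\mu_x(y)\ge1/(20|G|)$. Let $\tilde P_x(u)=\sum_{y\text{ heavy}}\mu_x(y)\pi(u+y)$. Then $P_x-\tilde P_x$ is nonnegative and has mass at most $1/20$. By the definition of $\Delta$,
$$\sum_u\min\{P_0(u),P_1(u)\}\ge e^{-\varepsilon}(1-\Delta)\ge\frac14 .$$
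Therefore $\sum_u\min\{\tilde P_0(u),\tilde P_1(u)\}\ge3/20$.

For each $u$ and $x$, some heavy $y_x$ satisfies $\pi(u+y_x)\ge\tilde P_x(u)$. Keeping only this pair in the inner sum of (1) gives
$$\beta\ge\frac12\cdot\frac1{400|G|^2}\cdot\frac3{20}\ge\frac1{6000|G|^2}.\qquad∎$$

We now show that Lemma 5.3 applies to almost every client. We may assume $b\le\log_2n$, since otherwise both bounds hold. We may also assume that $A$ is deterministic, since replacing it by its mean does not increase the MSE.

**Fixing the public coins.** Let $x$ be uniform in $\{0,1\}^n$. For a random variable $V$, write
$$\Delta_i(V)=\max_E\big(\Pr[V\in E\mid x_i=0]-e^\varepsilon\Pr[V\in E\mid x_i=1]\big).$$
Let $V_i=(Z,x_1,\dots,x_{i-1})$. The view includes $\omega$, so privacy implies that $\Delta_i(V_i)$, computed given $\omega$, has mean at most $\delta$.

By Markov's inequality, we can fix $\omega$ so that $\frac1n\sum_i\Delta_i(V_i)\le3\delta$, and so that the error $\mathrm{err}=A(Z)-\sum_ix_i$ has second moment at most $3n^{0.9}$. The pairs $(x_l,Y_l)$ are now independent.

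Let $m=\lceil n^{0.93}\rceil$. Order the clients uniformly at random, and pick $j$ uniformly from $\{1,\dots,m\}$. Let $U$ be the set of the first $j-1$ clients, and let $i$ be the $j$-th client. For any set $U$, define
$$Z_{-U}=\sum_{l\notin U}T_lY_l,\qquad F_U(w)=\mathbb E\,A\Big(w+\sum_{l\in U}T_lY_l\Big).$$
We apply Lemma 5.3 with $G=T_i(G_i)$, $F=F_U$ and $z=Z_{-(U\cup\{i\})}$. The elements $y_0,y_1$ are independent samples of $T_iR_i(0)$ and $T_iR_i(1)$. It remains to bound $\beta$ and $\Delta$ on average over $(U,i)$.

**Accuracy makes $\beta$ small.** The conditional expectation of $\mathrm{err}$ given $(x_l,Y_l)_{l\notin U}$ is
$$\mathrm{err}_U=F_U(Z_{-U})-\sum_{l\notin U}x_l-|U|/2 .$$
Along a fixed ordering, these variables form a reverse martingale, so their differences are orthogonal. Hence $D=\mathrm{err}_U-\mathrm{err}_{U\cup\{i\}}$ satisfies $\mathbb ED^2\le3n^{0.9}/m$ on average over $(U,i)$.

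Explicitly,
$$D=F(z+T_iY_i)-x_i-W(z),\qquad\text{where } W(z)=F_{U\cup\{i\}}(z)-\tfrac12 .$$
Put $D_x=F(z+y_x)-x-W(z)$ for $x\in\{0,1\}$. Since $z$ is independent of $(x_i,Y_i)$, we have $\mathbb E[D_0^2+D_1^2]=2\,\mathbb ED^2$.

If $F(z+y_1)\le F(z+y_0)$, then $D_0-D_1\ge1$, and so $D_0^2+D_1^2\ge1/2$. Thus $\beta\le4\,\mathbb ED^2$, and the average of $\beta$ is at most $12n^{-0.03}$.

**Short messages make $\Delta$ small.** Here $\Delta=\Delta_i(Z_{-U})$. Privacy does not bound this directly, since computing $Z_{-U}$ requires the messages $Y_U=(Y_l)_{l\in U}$. However, these messages carry little information about a typical input. For fixed $U$, the chain rule gives
$$\sum_{l=1}^nI(x_l;Y_U\mid V_l)=I(x;Y_U\mid Z)\le\sum_{l\in U}\log_2|G_l| .$$
Given $U$, the client $i$ is uniform outside $U$. So $I_i=I(x_i;Y_U\mid V_i)$ has average at most $mb/(n-m)$.

Sample $Y_U'$ from the law of $Y_U$ given $V_i$, without looking at $x_i$. By Pinsker's inequality, $(x_i,V_i,Y_U)$ and $(x_i,V_i,Y'_U)$ are within total variation $\sqrt{I_i}$. The two distances conditioned on $x_i=0$ and on $x_i=1$ therefore sum to at most $2\sqrt{I_i}$.

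The pair $(V_i,Y'_U)$ is a post-processing of $V_i$, and $Z_{-U}$ is a function of $(V_i,Y_U)$. Consequently,
$$\Delta\le\Delta_i(V_i)+6\sqrt{I_i}.$$
For large $n$, the average of $\Delta$ is thus at most $3\delta+6\sqrt{mb/(n-m)}\le n^{-0.03}$.

**Conclusion.** By Markov's inequality, $\beta+\Delta\le n^{-0.02}$ with probability at least $1-13n^{-0.01}$. Since $i$ is uniform, Lemma 5.3 applies with $\eta=n^{-0.02}$ to at least this fraction of the clients. For each of them,
$$|G_i|\ge\frac{0.01\ln n-\ln3}\varepsilon\ge\frac{\ln n}{200\,\varepsilon}.$$
In characteristic two, also $|G_i|\ge n^{0.01}/78$. Averaging $\log_2|G_i|$ over the clients gives both bounds, because $\log_2200<8$ and $n^{-0.01}\log n\to0$. ∎

## 6 Low Rank Approximation over Small Moduli

For integer data, the small modulus carries over to the main application of [BKOS24]. The protocol below sends $O(d^2)$ ring elements per client, which can be more than their sketches use. In return, the elements are short, and the error matches the central bound of [DTTZ14].

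**Corollary 6.1.** Let the rows of $\mathbf A\in\mathbb Z^{n\times d}$ have squared norm at most $B\ge1$, and let $0<\delta\le1/2$. There is a protocol in the LTM that is $(\varepsilon,\delta)$-DP with $n/2$ corruptions and outputs a rank-$k$ orthogonal projection $\hat{\mathbf P}$ with
$$\mathbb E\|\mathbf A-\mathbf A\hat{\mathbf P}\|_F^2\le\min_{\mathbf P}\|\mathbf A-\mathbf A\mathbf P\|_F^2+O\left(\frac{kB\sqrt{d\log(1/\delta)}}\varepsilon\right).$$
The minimum is over rank-$k$ orthogonal projections. Each ring element has $O(\log\log(nd/\delta)+\log(2B/\varepsilon))$ bits.

*Proof.* Run the protocol of Theorem 4.2 on each entry of $\mathbf A^T\mathbf A$, with common committees and independent noise. Use the privacy parameter $\varepsilon'=\varepsilon/(8B\sqrt{\ln(2/\delta)})$. In the moduli, replace $K$ by $KB$ and take $\lambda=3\ln(nd)$. Omit the clipping. This gives the stated element size.

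Changing one row changes the client's $d^2$ inputs by an integer vector $w$ with $\|w\|_2\le2B$. If every committee has an honest member, Lemma 4.1(1) bounds the privacy loss of instance $j$ by $\varepsilon'|w_j|$. By [BS16], independent mechanisms with pure privacy losses $\varepsilon_j$ are together $(\rho+2\sqrt{\rho\ln(2/\delta)},\ \delta/2)$-DP, where $\rho=\frac12\sum_j\varepsilon_j^2$. Here $\rho\le2B^2\varepsilon'^2$. Adding the probability $\delta/2$ of a fully corrupt committee gives $(\varepsilon,\delta)$-DP.

Except with probability $n^{-2}$, the analyst recovers $\mathbf A^T\mathbf A+\mathbf E$. The entries of $\mathbf E$ are independent and centered, with fourth moments $O(\varepsilon'^{-4})$. For such a matrix, $\mathbb E\|\mathbf E\|_{\mathrm{op}}=O(\sqrt d/\varepsilon')$ [Lat05].

Let $\hat{\mathbf P}$ maximize $\langle\mathbf P,\mathbf A^T\mathbf A+\mathbf E\rangle$, and let $\mathbf P^*$ be optimal for $\mathbf A$. The excess error is
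$$\langle\mathbf P^*-\hat{\mathbf P},\mathbf A^T\mathbf A\rangle\le\langle\hat{\mathbf P}-\mathbf P^*,\mathbf E\rangle\le2k\|\mathbf E\|_{\mathrm{op}}.$$
The excess never exceeds $nB$, so decoding failures add at most $B/n$ to its expectation. ∎
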